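\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Modified Steering Law with a Short Proof of Clearance and Finite-Time Arrival for One Vehicle Among Translating Obstacles in Wind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cole and Wickenheiser state that their reactive trajectory generator respects a thrust limit in bounded wind, clears all obstacles by a prescribed radius, and reaches a stationary goal in finite time. We give counterexamples to their thrust and clearance theorems as printed. We then give a short proof of all three guarantees for a different steering law, under their cruise velocity inequalities. The obstacles are finitely many separated, compact, connected sets of any shape, translating at constant velocities below the cruise velocity. The result concerns one vehicle that can hover, senses without occlusion, starts at rest with no moving obstacle in range, and has a goal that is clear and reachable with a known positive margin. The proof combines the Bug1 algorithm, one convolution, and the fact that finitely many polynomials are eventually ordered. Separately, we prove the original thrust bound for isolated maneuvers and a corrected bound for overlapping ones.
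\end{abstract}

\section{Introduction}
A small aircraft in an unmapped area must avoid obstacles that it sees only at short range and at discrete times, using the thrust that remains after weight and drag. Cole and Wickenheiser \cite{CW}, extending \cite{CW0}, treat these limits together. Their Theorem 1 sizes sigmoid maneuvers to respect the thrust limit, and their Theorem 2 bounds the cruise velocity. Their main result, Theorem 3, concludes that the vehicle clears every obstacle by a radius $r_c$ and reaches its goal in finite time. The sequel \cite{CW2} relies on these results, and we know of no other proof of the main one.

Rigorous guarantees are available for related problems. Among stationary obstacles, the Bug1 algorithm of Lumelsky and Stepanov \cite{LS} tours each obstacle it meets and leaves from the point nearest the goal. Shkel and Lumelsky \cite{SL} add vehicle dynamics to planners of this kind. Bug1 terminates because successive obstacles are closer to the goal. That argument does not apply directly when an obstacle can carry the vehicle away.

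Among moving obstacles, it is standard to work in the frame of the obstacle, as in the velocity obstacle method \cite{FS}. Matveev, Hoy, and Savkin \cite{MHS} prove collision avoidance among deforming obstacles, and steady progress in a given direction when the obstacles are convex and well spaced. Their robot can change velocity instantaneously. A familiar way to remove such velocity jumps is convolution \cite{BM,GJG}, although it cuts corners and can lose clearance.

We cannot prove Theorems 1 and 3 of \cite{CW} as printed, because they are false. Instead, we prove the conclusion of Theorem 3, together with the thrust bound, after replacing the steering law by a smoothed Bug1 run in the frames of the obstacles. We keep the cruise velocity inequalities of \cite{CW} and require neither convexity nor smoothness of the obstacles. The result falls short of the claims of \cite{CW} in three ways. The law is different and may fly well below the cruise velocity. There is only one vehicle. The conditions on hovering, sensing, the start, and the goal in Sec.~\ref{SecProb} are added or made explicit.

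Bug1, moving frames, and convolution are taken from the works above. Two observations join them into a short proof. First, the squared distances from the goal to the padded obstacles are eventually polynomials in time, so their order eventually stops changing and the Bug1 argument applies again. Second, matching the velocity of an obstacle is nearly a straight-line motion in its frame, so smoothing that transition costs almost no clearance.

Section~\ref{SecProb} defines the problem and Sec.~\ref{SecGen} the steering law. Section~\ref{SecGuar} states three theorems, numbered to correspond to those of \cite{CW}. Section~\ref{SecCounter} gives the counterexamples and Sec.~\ref{SecConc} concludes. The proofs are in the appendices and use no result of \cite{CW}.

\section{Problem Definition}
\label{SecProb}
We seek a planar desired trajectory $\bp_d(t)$, $t\ge0$, from a start $\bp_0$ to a goal at the origin. As in \cite{CW}, the vehicle has mass $m$ and maximum thrust $f_{max}$, the drag is $K_d$ times the squared airspeed, and the wind speed is at most $v_{air}$. For a cruise velocity $v_c$, let
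\begin{equation}
f_{p,max}=\sqrt{f_{max}^2-(mg)^2},\qquad a_{max}=\frac{f_{p,max}-K_d(v_c+v_{air})^2}{m}.
\end{equation}
We assume $a_{max}>0$. The required planar force is at most $m\|\ddot\bp_d\|+K_d(\|\dot\bp_d\|+v_{air})^2$, so $f_{max}$ is respected whenever
\begin{equation}
\label{EqThrust}
\|\dot\bp_d\|\le v_c,\qquad \|\ddot\bp_d\|\le a_{max}.
\end{equation}

\subsection{Algorithm Properties}
\begin{property}
The trajectory is smooth, it and each of its derivatives are bounded, and Eq.~\ref{EqThrust} holds.
\end{property}
\begin{property}
The trajectory stays at distance at least $r_c$ from every obstacle.
\end{property}

\subsection{Algorithm Assumptions}
\begin{assumption}
\label{AsVeh}
There is one vehicle. It can fly at any speed in $[0,v_c]$ and knows its position relative to the goal.
\end{assumption}
\begin{assumption}
\label{AsObs}
There are finitely many obstacles $B_k(t)=B_k+t\bw_k$, with $B_k$ compact and connected and $\|\bw_k\|\le v_o<v_c$. Distinct obstacles are at least $r_{obs}$ apart for all $t\ge0$. The bounds $v_o$ and $r_{obs}$ are known.
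\end{assumption}
\begin{assumption}
\label{AsSens}
At times $0,\Delta T_s,2\Delta T_s,\dots$ the sensor reports the position and velocity of every obstacle point within $r_s$ of $\bp_d$. Processing a report takes at most $\Delta T_c$.
\end{assumption}
\begin{assumption}
\label{AsGoal}
There is a known $\mu>0$ such that, for each $k$, the goal is farther than $r_c+\mu$ from $B_k(t)$ for all $t\ge0$, and some path from $\bp_0$ to the goal stays farther than $r_c+\mu$ from $B_k(0)$.
\end{assumption}
\begin{assumption}
\label{AsStart}
The vehicle starts at rest, with no moving obstacle within $r_s$.
\end{assumption}

The path in Assumption~\ref{AsGoal} is unknown and may depend on $k$. Given a clear goal, its existence is necessary apart from the margin. Indeed, in the frame of obstacle $k$, any successful trajectory followed by the reversed track of the goal is such a path.

\section{Trajectory Generation}
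\label{SecGen}
The vehicle simulates a guide point $\bq(t)$ whose velocity may jump, and it flies a moving average of $\bq$. Set $\tau=3v_c/a_{max}$ and choose $0<\delta\le\mu/2$ such that
\begin{align}
r_{obs}&>2r_c+v_o\tau+5\delta, \label{EqSpace}\\
r_s&>r_c+v_o\left(2\Delta T_s+2\Delta T_c+\tfrac32\tau\right)+3\delta. \label{EqRange}
\end{align}
Theorem~\ref{ThCruise} shows that the cruise velocity inequalities of \cite{CW} permit this choice. The guide speed is
\begin{equation}
\label{EqEta}
\eta=\min\left(v_c-v_o,\ \frac{\delta}{\Delta T_s+\Delta T_c+\tau}\right).
\end{equation}

\subsection{Padded Obstacles}
Divide the plane into closed lattice squares of side $\delta/2$. Let $P_k$ be the union of the squares at distance at most $r_c+\delta$ from $B_k$. This set is connected, and
\begin{equation}
\label{EqPad}
\{\bx:\dist(\bx,B_k)\le r_c+\delta\}\subset\operatorname{int}P_k,\qquad
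P_k\subset\{\bx:\dist(\bx,B_k)\le r_c+2\delta\}.
\end{equation}
We write $P_k(t)=P_k+t\bw_k$, and likewise for other sets carried by obstacle $k$. Since $\eta\tau\le\delta$, Eqs.~\ref{EqSpace} and \ref{EqPad} give
\begin{equation}
\label{EqGap}
\dist(P_k(t),P_l(t))>(v_o+\eta)\tau\qquad(k\ne l,\ t\ge0).
\end{equation}

\subsection{Guide Point Definition}
The guide point stays at $\bp_0$ for all $t\le\Delta T_c+\tau/2$. It then alternates between two modes.

\emph{Flight.} Move straight toward the goal at speed $\eta$. On reaching the goal, stay there. On meeting some $P_k(t)$, begin a ride.

\emph{Ride.} Move with obstacle $k$, and walk along its padded boundary at relative speed at most $\eta$ as follows.
\begin{enumerate}
\item Traverse, by depth-first search, the component $C$ of the finite lattice graph $\partial P_k$ that contains the landing point.
\item Choose a time $t^*$ late enough to walk to any point of $C$, and such that $\bx\cdot\bw_k\ge0$ for all $\bx\in C(t^*)$. Every sufficiently late time qualifies.
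\item Walk to a point of $C$ that will be nearest the goal at time $t^*$. Wait there, and begin a flight at $t^*$.
\end{enumerate}
In both modes $\|\dot\bq\|\le v_o+\eta\le v_c$.

\subsection{Smooth Transitions}
Let $\psi$ be the convolution of the uniform density on $[-\tau/3,\tau/3]$ with a smooth even probability density supported in $[-\tau/6,\tau/6]$. Then $\psi$ is a smooth even probability density supported in $[-\tau/2,\tau/2]$, and $\int|\psi'|\le3/\tau$. The desired trajectory is
\begin{equation}
\label{EqConv}
\bp_d(t)=\int\psi(t-s)\,\bq(s)\,ds.
\end{equation}

\section{Trajectory Guarantees}
\label{SecGuar}
Theorem~\ref{ThMain} is the main result. Theorem~\ref{ThSig} is independent of the other two and repairs the thrust guarantee for the original sigmoid maneuvers.

\subsection{Sigmoid Curve Timespan}
In \cite{CW} the velocity is $v(\cos\phi,\sin\phi)$. Maneuver $n$ changes $\phi$ by $\Delta\phi_n$ and the commanded speed from $v_{n-1}$ to $v_n=v_{n-1}+\Delta v_n$, during the window $[t_{o,n},t_{o,n}+\tau_{f,n}]$. With $c_3=3.8$,
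\begin{equation}
\phi=\phi_0+\sum_n\Delta\phi_n\sigma_n,\quad v=v_0+\sum_n\Delta v_n\sigma_n,\quad
\sigma_n=\frac{1+\tanh(c_3x_n)}2,\quad x_n=\frac{2(t-t_{o,n})}{\tau_{f,n}}-1.
\end{equation}
Here $\sigma_n$ is taken to be $0$ before its window and $1$ after it. This leaves small isolated jumps, which \cite{CW} allows, and the bounds below hold away from them. For a given maneuver, put $c_1=\Delta\phi_n/2$, $d_1=\Delta v_n/2$, $d_4=v_{n-1}+d_1$, and
\begin{align}
S(H)&=(1-H^2)^2\left[c_1^2(d_1H+d_4)^2+d_1^2\right],\\
Q(H)&=c_1^2d_1(1-H^2)(d_1H+d_4)-2H\left[c_1^2(d_1H+d_4)^2+d_1^2\right].
\end{align}
When expanded, $Q$ is the cubic in Theorem 1 of \cite{CW}.

\begin{theorem}
\label{ThSig}
Let all commanded speeds lie in $[0,v_c]$.

(a) Suppose that maneuver $n$ overlaps no other and $S\not\equiv0$. Then $Q$ has exactly one root $H_n$ in $(-1,1)$, and $|H_n|<1/3$. If $\tau_{f,n}\ge2c_3\sqrt{S(H_n)}/a_{max}$, then Eq.~\ref{EqThrust} holds during the maneuver.

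(b) With overlaps allowed, Eq.~\ref{EqThrust} holds if, for every $n$,
\begin{equation}
\label{EqOverlap}
\tau_{f,n}\ge\frac{c_3}{a_{max}}\sqrt{v_c^2\Delta\phi_n^2+\Delta v_n^2},\qquad
t_{o,n}+\tau_{f,n}-t_{o,n+1}\le0.465\min(\tau_{f,n},\tau_{f,n+1}).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Part (a) is the original bound for isolated maneuvers. Part (b) retains the start offset $0.5365\,\tau_{f,n}$ used in \cite{CW} whenever $\tau_{f,n+1}\ge\tau_{f,n}$.

\subsection{Cruise Velocity Bound}
Theorem 2 of \cite{CW} requires, among other things, that $v_c\le\min(v_{c,s},v_{c,o})$, where
\begin{gather}
v_{c,s}(t_d+I_s)+v_o(t_d+\tau_{f,s})\le r_s-r_c,\qquad v_{c,o}(t_d+I_o)\le r_{obs}-2r_c, \label{EqCW1}\\
\tau_{f,s}\ge\frac{c_3v_{c,s}}{a_{max}}\left(\frac\pi2+\sin^{-1}\frac{v_o}{v_{c,s}}\right),\qquad
t_d=\Delta T_c+\begin{cases}0.54\pi c_3v_{c,s}/a_{max},&0.54\tau_{f,s}\ge2\Delta T_s,\\ 2\Delta T_s,&\text{otherwise.}\end{cases} \label{EqCW2}
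\end{gather}
The terms $I_s$ and $I_o$ are time integrals of $\sin\phi$ over turns with $0\le\phi\le\pi$. We use only that they are nonnegative.

\begin{theorem}
\label{ThCruise}
If $v_o<v_c\le\min(v_{c,s},v_{c,o})$ and Eqs.~\ref{EqCW1} and \ref{EqCW2} hold, then Eqs.~\ref{EqSpace} and \ref{EqRange} hold for all sufficiently small $\delta>0$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Goal Position Convergence and Clearance Radius Guarantee}
\begin{theorem}
\label{ThMain}
Let Assumptions \ref{AsVeh}--\ref{AsStart} hold, and let $0<\delta\le\mu/2$ satisfy Eqs.~\ref{EqSpace} and \ref{EqRange}. Then the trajectory of Sec.~\ref{SecGen} is determined at each time by the sensor reports already processed, has Properties 1 and 2, and comes to rest at the goal in finite time.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Counterexample Scenarios}
\label{SecCounter}
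Three scenarios show why the statements of \cite{CW} have to be changed.

\subsection{Scenario 1: Thrust}
At constant speed $v$, let $\tau_{min,n}=c_3v|\Delta\phi_n|/a_{max}$. Turn $n$ contributes the normal acceleration
\[
a_{max}\,(\tau_{min,n}/\tau_{f,n})\sech^2(c_3x_n).
\]
Theorem 1 of \cite{CW} permits $\tau_{f,1}=\tau_{min,1}$. For a turn requested while another is running, its last two branches reduce to permitting
\[
\tau_{f,n}=\max\left(\tau_{min,n},\sqrt{\tau_{min,n}\,\tau_{f,n-1}}\right).
\]
A turn requested early enough starts in the second half of the preceding window. If the preceding turn has minimal timespan, it starts at the fraction $0.5365$ of that window \cite[Appendix B]{CW}.

Request left turns of $\pi$, $\pi/10^4$, and $\pi/50$ at consecutive samples. Choose time units with $t_{o,1}=0$ and $\tau_{f,1}=1$, and let $2\Delta T_s+\Delta T_c<1/2$. Then $\tau_{f,2}=0.01$ and $\tau_{f,3}=0.02$. The third turn starts before time $0.55$, so it peaks between $0.5$ and $0.56$. At that moment
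\[
\|\ddot\bp_d\|\ge a_{max}\left(1+\sech^2 0.456\right)>1.79\,a_{max}.
\]
In still air with $K_dv^2\le f_{p,max}/4$, the normal force alone exceeds $1.3f_{p,max}$. The rule fails because it compares the third turn only with the second, while the first is still running.

\subsection{Scenario 2: Clearance}
The course law of \cite[Sec.~III-F]{CW} steers toward the goal when no obstacle is in range. By its first branch, it also does so whenever the goal is closer than the most imminent obstacle.

Let $r_c=1$ and $r_s=1.1$, and take any cruise velocity allowed by \cite{CW}. Place one stationary point obstacle at $(-0.45,0.9)$, which is farther than $r_c$ from the goal. Start the vehicle at $(-1.1,0)$, out of sensor range of the obstacle, on course for the goal. At $(x,0)$ with $x\ge-1.1$, the squared distance to the obstacle exceeds that to the goal by $0.9x+1.0125>0$. The vehicle therefore stays on the axis. To reach the goal it must pass $(-0.45,0)$, where its clearance is $0.9<r_c$. This contradicts Theorem 3 of \cite{CW}.

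\subsection{Scenario 3: Two Vehicles}
The text of \cite{CW} also claims clearance between vehicles. Let the only obstacle be the stationary boundary of a long rectangle of width $2.5r_c$. Place two vehicles far apart on its center line, clear of the ends, and give each the other's start as its goal. Either could reach its goal alone. Both are confined to a strip of width $r_c/2$, so they cannot exchange order while staying $r_c$ apart. No steering law solves this instance, so a theorem for several vehicles needs a further hypothesis.

\section{Conclusion}
\label{SecConc}
Under Assumptions \ref{AsVeh}--\ref{AsStart}, the cruise velocity inequalities of \cite{CW} suffice for a smoothed Bug1 law to respect the thrust limit, keep the clearance radius, and arrive in finite time. The short proof has a practical cost, since the vehicle tours and stores whole boundaries and flies slowly when the margins are small. Scenario 2 uses only one branch of the original law. We leave open whether a lightly amended version of that law has the same guarantees, and which hypotheses suffice for several vehicles flying at once.

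\section*{Appendix A: Proof of Theorem \ref{ThSig}}
Both parts use $\|\ddot\bp_d\|=\|(v\dot\phi,\dot v)\|$.

\begin{proof}[Proof of (a)]
With $H=\tanh(c_3x_n)$, we have $v=d_1H+d_4\in[0,v_c]$ and $\|\ddot\bp_d\|=2c_3\sqrt{S(H)}/\tau_{f,n}$. Since $S(\pm1)=0$ and $S'=2(1-H^2)Q$, the maximum of $S$ on $[-1,1]$ is attained at a root of $Q$ in $(-1,1)$. It remains to show that this root is unique and to bound it.

If $c_1d_1=0$, then $Q$ is a nonzero multiple of $H$. Otherwise we may assume $d_1>0$, because negating both $H$ and $d_1$ negates $Q$. Then $b=d_4/d_1\ge1$, and
\[
\frac{Q(H)}{c_1^2d_1^2(H+b)}=1-H^2-2H(H+b)-\frac{2H}{c_1^2(H+b)}.
\]
The right side is positive on $(-1,0]$, strictly decreasing on $[0,1)$, and negative at $1/3$.
\end{proof}

\begin{proof}[Proof of (b)]
By Eq.~\ref{EqOverlap}, window $n+1$ starts after the midpoint of window $n$, and window $n$ ends before the midpoint of window $n+1$. Hence only consecutive windows meet, and $\sigma_1\ge\sigma_2\ge\cdots$ at all times. Thus $v$ is a convex combination of commanded speeds and lies in $[0,v_c]$. The triangle inequality and Eq.~\ref{EqOverlap} give
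\[
\|\ddot\bp_d\|\le a_{max}\sum\sech^2(c_3x_n),
\]
where the sum is over the active maneuvers.

A single term is at most $1$. If two maneuvers are active, let $\alpha$ be the time left in window $n$ and $\beta$ the time elapsed in window $n+1$. Then $|x_n|=1-2\alpha/\tau_{f,n}$ and $|x_{n+1}|=1-2\beta/\tau_{f,n+1}$, and $\alpha+\beta$ is the length of the overlap. Both $|x_n|$ and $|x_{n+1}|$ are therefore at least $0.07$, and one of them is at least $0.535$. The sum is at most $\sech^2 0.266+\sech^2 2.033<0.933+0.067=1$.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{ThCruise}}
\begin{proof}
Equation~\ref{EqCW2} gives $\tau_{f,s}\ge1.9\pi v_c/a_{max}>1.9\tau$. It also gives $t_d>\Delta T_c+\tau$. In the first branch this holds because $0.54\pi c_3>3$, and in the second because $2\Delta T_s>0.54\tau_{f,s}>\tau$. Since $v_c>v_o$, Eq.~\ref{EqCW1} yields
\[
r_{obs}-2r_c>v_o\tau,\qquad r_s-r_c>v_o(2t_d+\tau_{f,s}).
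\]
In the first branch, $2t_d\ge2\Delta T_c+\frac32\tau$ and $\tau_{f,s}\ge2\Delta T_s$. In the second, $2t_d\ge2\Delta T_c+2\Delta T_s$ and $\tau_{f,s}\ge\frac32\tau$. So the strict inequalities in Eqs.~\ref{EqSpace} and \ref{EqRange} hold at $\delta=0$, and hence for small $\delta>0$.
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{ThMain}}
\setcounter{subsection}{0}
We first show that the guide point arrives. We then show that averaging preserves clearance, and finally check the thrust and sensor limits.

\subsection{Goal Position Convergence}
\begin{proof}
By Assumptions \ref{AsGoal} and \ref{AsStart} and Eqs.~\ref{EqRange} and \ref{EqPad}, no $P_k(t)$ contains $\bp_0$ for $|t|\le\Delta T_c+\tau/2$. Let $U_k$ be the component of the complement of $P_k$ that contains $\bp_0$. By Assumption~\ref{AsGoal}, the goal lies in $U_k(0)$ and never meets $P_k(t)$, so it lies in $U_k(t)$ for all $t\ge0$. Let $\rho_k(t)=\dist(\mathbf0,P_k(t))$. The open disk of radius $\rho_k(t)$ about the goal lies in $U_k(t)$, so $\rho_k(t)=\dist(\mathbf0,\partial U_k(t))$.

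We claim that $\bq(t)\in U_k(t)$ except during rides on $k$. This holds initially, and it persists until $\bq$ meets $P_k(t)$, which cannot happen during a ride on another obstacle by Eq.~\ref{EqGap}. A ride on $k$ thus begins on $\partial U_k(t)$. Lemma~\ref{LemBoundary} in Appendix D gives $\partial U_k\subset C\subset P_k$, so $\rho_k(t)=\dist(\mathbf0,C(t))$. By the choice of $t^*$, no point of $C(t)$ approaches the goal after $t^*$. During the next flight, therefore,
\begin{equation}
\label{EqProgress}
\|\bq(t)\|<\|\bq(t^*)\|=\rho_k(t^*)\le\rho_k(t)\qquad(t>t^*).
\end{equation}
So $\bq$ is back in $U_k(t)$, and the claim follows by induction on the rides.

If this flight lands on obstacle $l$ at time $t$, then Eq.~\ref{EqProgress} gives
\begin{equation}
\label{EqDescent}
\rho_l(t)<\rho_k(t).
\end{equation}
In particular $l\ne k$. The speed of the flight relative to $P_k$ is at most $v_o+\eta$, so by Eq.~\ref{EqGap} it lasts longer than $\tau$.

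The squared distance from a fixed point to a uniformly translating segment is piecewise polynomial in $t$, with at most three pieces. Each $\rho_k^2$ is the minimum of finitely many such functions. A difference of polynomials eventually has constant sign or vanishes identically. Hence each $\rho_k^2$ is eventually a polynomial, and after some time the order of the numbers $\rho_k(t)$, including ties, no longer changes.

If there were infinitely many rides, their times would tend to infinity, and Eq.~\ref{EqDescent} would give an infinite strictly decreasing sequence in this fixed order on finitely many obstacles. So there are finitely many rides. Every ride and every flight takes finite time, so $\bq$ reaches the goal. By Eq.~\ref{EqConv}, $\bp_d$ is at rest there at most $\tau/2$ later.
\end{proof}

\subsection{Clearance Radius Guarantee}
\begin{proof}
The guide point never enters the interior of a padded obstacle, so Eq.~\ref{EqPad} gives
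\begin{equation}
\label{EqGuideClear}
\dist(\bq(s),B_k(s))>r_c+\delta\qquad\text{for all $k$ and all } s\ge-\tau/2.
\end{equation}
Fix $t\ge0$ and let $J=[t-\tau/2,t+\tau/2]$. If $J$ meets no ride, then $\|\bp_d(t)-\bq(t)\|\le\eta\tau/2\le\delta$, and Eq.~\ref{EqGuideClear} gives the clearance.

Otherwise $J$ meets exactly one ride, because flights between rides last longer than $\tau$. Let that ride be on obstacle $k$, and pass to its frame by setting $\by(s)=\bq(s)-s\bw_k$. Since $\psi$ is even, the position of the vehicle in this frame is
\[
\bar\by=\bp_d(t)-t\bw_k=\int_J\psi(t-s)\,\by(s)\,ds.
\]
On $J$, the velocity $\dot\by$ is within $\eta$ of $\mathbf0$ during the ride and within $\eta$ of $-\bw_k$ otherwise. Therefore
\[
\by(s)=\by(t)-\lambda(s)\bw_k+\mathbf e(s),\qquad\|\mathbf e(s)\|\le\eta\tau/2\le\delta/2,
\]
where $\lambda(s)$ is the signed time spent off the ride between $t$ and $s$. The function $\lambda$ is continuous, so its weighted average over $J$ equals $\lambda(s_0)$ for some $s_0\in J$. Hence $\|\bar\by-\by(s_0)\|\le\delta$, and Eq.~\ref{EqGuideClear} shows that the vehicle clears obstacle $k$.

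On $J$, the path $\by$ meets $P_k$ and has speed at most $v_o+\eta$. Thus $\dist(\bar\by,P_k)\le(v_o+\eta)\tau$. By Eq.~\ref{EqGap}, $\bp_d(t)$ lies outside every other $P_l(t)$, so by Eq.~\ref{EqPad} it clears those obstacles too.
\end{proof}

\subsection{Thrust and Sensor Constraints}
\begin{proof}
For $i\ge1$, Eq.~\ref{EqConv} gives $\bp_d^{(i)}=\psi^{(i-1)}*\dot\bq$, so $\|\bp_d^{(i)}\|\le v_c\int|\psi^{(i-1)}|$. In particular, $\|\dot\bp_d\|\le v_c$ and $\|\ddot\bp_d\|\le3v_c/\tau=a_{max}$. The trajectory is eventually constant, hence bounded. This proves Property 1.

Let $t_j$ be a sample time and $L=\Delta T_s+\Delta T_c+\tau/2$. The action of the guide point at time $s$ depends only on its past and on which moving lattice squares containing $\bq(s)$ belong to padded obstacles. Those squares are determined by the positions and velocities of the obstacle points within $r_c+2\delta$ of $\bq(s)$. For $s\in[t_j,t_j+L]$, such a point was within $r_c+2\delta+(2v_o+\eta)L$ of $\bq(t_j)$ at time $t_j$. Its distance from $\bp_d(t_j)$ was then at most
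\[
r_c+2\delta+(2v_o+\eta)L+(v_o+\eta)\frac\tau2
\le r_c+3\delta+v_o\left(2\Delta T_s+2\Delta T_c+\tfrac32\tau\right)<r_s,
\]
by Eqs.~\ref{EqEta} and \ref{EqRange}, so it was reported. The reports up to $t_j$ therefore determine $\bq$ up to $t_j+L$. They determine $\bp_d$ up to $t_j+\Delta T_s+\Delta T_c$, by which time the next report has been processed. For $t\le\Delta T_c$ we have $\bp_d(t)=\bp_0$, and no report is needed.
\end{proof}

\section*{Appendix D: Proof of Boundary Connectivity}
The following fact is classical. We include a parity proof, in the spirit of \cite{Timar}.

\begin{lemma}
\label{LemBoundary}
Let $P$ be a connected finite union of closed lattice squares, and let $U$ be a component of its complement. If a component $C$ of the graph $\partial P$ meets $\partial U$, then $\partial U\subset C$.
\end{lemma}
\begin{proof}
Every vertex of $C$ has even degree, so the lattice squares can be given two colors such that the color changes exactly across the edges of $C$. The color is constant on $U$, which is connected and misses $C$.

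Two squares of $P$ that share an edge have the same color. So do two that share only a vertex, since the two edges crossed in passing around that vertex are either both in $C$ or both outside it. Thus all squares of $P$ have the same color.

The set $\partial U$ is the union of the edges with $P$ on one side and $U$ on the other. One of these edges lies in $C$, so $P$ and $U$ have different colors. Hence all of them lie in $C$.
\end{proof}

\end{document}
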